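# PIPERELAY: CURVATURE DECAY DETERMINES THE ADVANTAGE OF ASYNCHRONOUS PIPELINE TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pipeline with $S$ stages keeps $S$ microbatches in flight. Synchronous training pays for them with a batch $S$ times larger, and existing guarantees for asynchronous training pay for a delay of order $S$ instead. We determine when this cost can be avoided. We consider statistically identical stages: curvature is bounded by a matrix with arbitrary eigenvalues and unknown, uniformly random eigenvectors. Split its sorted eigenvalues into $S$ equal groups, with largest elements $\ell_1\ge\dots\ge\ell_S$. Up to a factor $\log^2S$, the optimal effective delay is $\tau_\star=\max_j j\sqrt{\ell_j/\ell_1}$, for both convex and nonconvex objectives. We attain it with PipeRelay, in which fast stages temporarily apply the updates that slow stages still owe. The method is stage-local, has no pipeline bubbles, and uses stochastic gradients. We prove the corresponding lower bounds for all deterministic pipeline methods in high dimension. If $\ell_j\propto j^{-\alpha}$ with $\alpha\ne2$, asynchrony reduces the delay-dependent complexity by exactly the order $S^{\min\{1,\alpha/2\}}$. For $\alpha>2$, depth disappears from the convergence rate.

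## 1 INTRODUCTION

We prove that *an asynchronous pipeline can converge at the same rate per microbatch as training without any delay*, even when its stages are statistically identical. Whether it can do so depends on how quickly the curvature spectrum decays, and we determine this dependence.

Keeping $S$ stages busy takes about $S$ microbatches in flight. Synchronous training merges them into one update, which leaves fewer updates within a token budget. PipeDream (Narayanan et al., 2019) updates after each microbatch, but stage $s$ receives its gradients $\delta_s=S-s$ microbatches late. PipeTempo (Anonymous, 2026) matches each stage's accumulation window to its delay. With weight prediction, it recovers about half of the loss that synchronous language-model training gives up at large batches. Its authors also observe that prediction helps on fast stages and hurts on slow ones.

The analysis of PipeTempo does not show this advantage. Its complexity has a term proportional to $S$, just like that of synchronous training. A gain is easy to arrange by placing all the curvature in the last stage, but that requires a special model. We therefore ask: *When no stage is special, how much of the large-batch penalty can an asynchronous method remove?*

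Our answer starts from two observations. Delay is harmful mainly in sharp directions. If those directions are few and are spread over the stages, a small group of stages can move the model along all of them. The fast stages can thus stand in for the slow ones. They overshoot when a gradient first reaches them and withdraw the overshoot when it reaches the slower stages. We call this a *relay*. It needs no knowledge of the sharp directions, because the correct overshoot is a ratio of stage counts.

**Contributions.** **(i) Weight prediction across stages.** We introduce PipeRelay (Algorithm 1). It keeps the one-forward-one-backward (1F1B) schedule and exact forward–backward consistency, adds no communication, and uses a constant number of buffers per stage.

**(ii) Rates governed by the spectrum.** For every $b\gtrsim\tau_\star\log^2(2S)$, PipeRelay satisfies the nonconvex guarantee of delay-free SGD with a batch of only $b$ microbatches. An accelerated variant does the same for convex objectives (Theorem 1). The logarithm disappears for power-law spectra with $\alpha\ne2$.

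**(iii) Matching lower bounds.** No deterministic pipeline method has effective delay below order $\tau_\star$, whatever optimizer or delay correction it uses. Synchronous methods have effective delay of order $S$ on the same problem class (Theorem 2).

## 2 Related Work

The closest result is the analysis of PipeTempo (Anonymous, 2026), whose schedule term is $3S-4$. Ilin & Richtárik (2026) analyze a randomized PipeDream and obtain a staleness term that grows polynomially with depth. Jung et al. (2026) replace the maximum delay by a smoothness-weighted root mean square of the stage delays, which remains of order $S$ for identical stages. Drop-Muon (Gruntkowska et al., 2025) benefits from unequal update frequencies when layers have unequal smoothness constants. None of these bounds gives identical stages an advantage that grows with depth.

Existing weight prediction estimates a stage's own future weights (Kosson et al., 2021; Chen et al., 2022). Holanda & Cunha (2026) study its effect on linear stability, and Lee & Lee (2026) instead constrain updates to preserve in-flight activations. In PipeRelay, a stage compensates for the delays of *other* stages.

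For a single common delay, known lower bounds show that its cost is unavoidable (Woodworth et al., 2018; Arjevani et al., 2020). Appendix A describes the techniques we borrow.

## 3 PipeRelay

We minimize $F(x)=\mathbb E_\xi[f(x;\xi)]$ over $x=(x_1,\dots,x_S)\in\mathbb R^d$, starting from $0$. Each stage holds $n=d/S$ coordinates.

**Pipeline execution.** Microbatch $t=0,\dots,T-1$ reads weights $y^t$ and produces $g^t=\nabla f(y^t;\xi_t)$, where the $\xi_t$ are independent. Under 1F1B execution,

$$y_s^t\ \text{ may depend only on }\ g^0,\dots,g^{t-\delta_s-1},\qquad \delta_s=S-s. \tag{1}$$

A *pipeline method* is any rule satisfying (1). Its output may depend on all $T$ gradients. We call it *synchronous* if the reads in each successive group of $S$ microbatches depend only on earlier groups. This includes any optimizer with a batch of $S$ microbatches, as well as PipeDream-2BW with window $S$ (Narayanan et al., 2021).

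**Levels.** Fix an integer base window $b\ge1$. Let $m_k=2^kb$, and let $K\ge0$ be the least integer with $m_K\ge S$. The *level* of stage $s$ is the least $k$ with $\delta_s<m_k$. As in PipeTempo, longer delays receive longer windows. Let $P_k$ project onto the stages of level $k$, and define $P_{\le k}$ and $P_{>k}$ similarly. Set

$$\boxed{\theta_k=\frac{\text{number of stages above level }k}{\text{number of stages in level }k}.} \tag{2}$$

In particular, $\theta_K=0$.

**The relay.** Suppose $v_k\in\mathbb R^d$ estimates a desired update from information available at level $k$, so that $v_0$ is the freshest estimate. With $v_{K+1}=v_K$, define

$$\operatorname{Rel}(v)=\sum_{k=0}^KP_k\big(v_k+\theta_k(v_k-v_{k+1})\big).$$

Each stage extrapolates from a staler estimate through its own. Telescoping within each level gives

$$\operatorname{Rel}(v)=v_0+\sum_{k<K}E_k(v_k-v_{k+1}),\qquad E_k=\theta_kP_k-P_{>k}. \tag{3}$$

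The choice (2) makes $E_k$ traceless. Consequently, $E_k$ nearly vanishes as a bilinear form on a random subspace of small dimension.

**Updates.** The $i$th window of level $k$ is $\{im_k,\dots,(i+1)m_k-1\}$. Let $\bar g_k^t$ be the mean gradient over window $\lfloor t/m_k\rfloor-2$, with $g^j=0$ for $j<0$. PipeRelay is

$$y^{t+1}=y^t-\gamma u^t,\qquad u^t=\operatorname{Rel}(\bar g_0^t,\dots,\bar g_K^t). \tag{4}$$

> **Algorithm 1** PipeRelay at stage $s$ of level $k$
>
> Initially $y_s=\check y_s=0$. Write $u_s^t=\bar g^t_{k,s}+\theta_k(\bar g^t_{k,s}-\bar g^t_{k+1,s})$.
>
> **Forward $t$:** use $y_s$, then set $y_s\leftarrow y_s-\gamma u_s^t$.
>
> **Backward $t$:** compute $g_s^t$ using $\check y_s$, add it to its window sum, then set $\check y_s\leftarrow\check y_s-\gamma u_s^t$.

At level $k$, the vector $u_s^t$ uses only gradients with indices below $t-m_k$, so (1) holds. The copy $\check y_s$ replays the forward trajectory, which replaces weight stashing. A stage stores these two copies and a constant number of window sums.

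## 4 Theory

Write $\|x\|_M^2=x^\top Mx$. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1** (Matrix smoothness). $F_*=\inf F>-\infty$, and for some matrix $\mathbf L\succ0$,
$$\|\nabla F(x)-\nabla F(y)\|_{\mathbf L^{-1}}\le\|x-y\|_{\mathbf L}\qquad\text{for all }x,y.$$

**Assumption 2** (Noise). At every point, the stochastic gradient is unbiased and has covariance $\preceq\Sigma$. We write $\sigma^2=\operatorname{tr}\Sigma$.

**Assumption 3** (Identical stages). $(\mathbf L,\Sigma)=(O\mathbf L_0O^\top,O\Sigma_0O^\top)$, where $\mathbf L_0,\Sigma_0$ are fixed and $O$ is a uniformly random orthogonal matrix.

Assumption 3 holds exactly for the Gaussian random-feature models used to study scaling laws (Paquette et al., 2024), conditionally on the spectrum. Only the bounds $\mathbf L,\Sigma$ are random. The objective may be chosen adversarially after $O$ is drawn, and expectations in Theorem 1 are over microbatches.

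Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbf L$. Put $L=\lambda_1$ and $\ell_j=\lambda_{(j-1)n+1}$. Define

$$\boxed{\tau_\star=\max_{1\le j\le S}j\sqrt{\ell_j/L},}\qquad \tau=\Big(\sum_{i=0}^{\lfloor\log_2S\rfloor}\sqrt{a_i}\Big)^2,\quad a_i=2^i\sqrt{\ell_{2^i}/L}. \tag{5}$$

Then $1\le\tau_\star\le S$ and $\tau_\star/2\le\tau\le(1+\log_2S)^2\tau_\star$. The formula pairs the sharpest directions with the shortest delays, although the actual eigenvectors are spread over all stages.

**Theorem 1** (Upper bounds; Proof in Appendix B). *Under Assumption 3, with probability at least $1-4Se^{-n}$, the following holds for all integers $b\ge C\tau$, all $T\ge1$, and all problems satisfying Assumptions 1–2.*

*(i) If $F(0)-F_*\le\Delta$, Algorithm 1 with $\gamma=c/(Lb)$ satisfies*
$$\boxed{\frac1T\sum_{t<T}\mathbb E\|\nabla F(y^t)\|^2\le C\Big(\frac{bL\Delta}{T}+\frac{\sigma^2}{b}\Big).} \tag{6}$$

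*(ii) If $F$ is convex and has a minimizer of norm at most $R$, the output of Accelerated PipeRelay (Algorithm 2, Appendix B.4) satisfies*
$$\boxed{\mathbb E[F(x^{\rm out})-F_*]\le C\Big(\frac{b^2LR^2}{T^2}+\frac{\sigma R}{\sqrt T}\Big).} \tag{7}$$

These are the guarantees of delay-free SGD and accelerated SGD with batch $b$ (Ghadimi & Lan, 2013; Lan, 2012). Neither algorithm uses the eigenvectors.

*Proof sketch.* By (3), the pipeline follows its freshest estimate up to errors involving the $E_k$. Summed over time, each error becomes a quadratic form in differences of gradients. Such differences are small in flat directions, and $E_k$ is nearly zero as a form on sharp directions. We place the boundary between the two at curvature $L/4^k$, which makes the errors summable over levels. □

For the lower bounds, let $\mathcal F$ contain the objectives that satisfy Assumption 1 after an orthogonal change of basis within each stage. This expresses that eigenvectors are unknown. Both algorithms commute with such changes, so with exact gradients Theorem 1 holds on all of $\mathcal F$.

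**Theorem 2** (Lower bounds; Proof in Appendix C). *Suppose $T\ge S^3$, $n\ge CSTL/\lambda_d$, and $\lambda_{40T}\ge L/2$. Under Assumption 3, with probability at least $1-6e^{-n\lambda_d/(32L)}$, the following holds for all $\Delta,R>0$ and every deterministic pipeline method with exact gradients.*

*(i) Some $F\in\mathcal F$ with $F(0)-F_*\le\Delta$ has*
$$\|\nabla F(y)\|^2\ge c\,\tau_\star L\Delta/T\qquad\text{at every read and at the output.}$$

*(ii) Some convex $F\in\mathcal F$ with a minimizer of norm $R$ has*
$$F(x^{\rm out})-F_*\ge c\,\tau_\star^2LR^2/T^2.$$

*(iii) For synchronous methods, both statements hold with $S$ in place of $\tau_\star$.*

The condition on $\lambda_{40T}$ excludes spectra whose top consists of a few isolated outliers.

*Proof sketch.* Among directions with curvature about $\ell_j$, some cannot be reached by the last $j/2$ stages. A standard chain in those directions proves (ii). In the nonconvex case this gives only the effective delay $j\ell_j/L$. To reach $j\sqrt{\ell_j/L}$, we couple sharp and flat directions so that their gradients cancel in the fast stages. The slow stages then face curvature $\sqrt{L\ell_j}$ alone. □

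## 5 Consequences at large batch

**Power laws.** Let $\lambda_i=L\lceil i/n\rceil^{-\alpha}$. For $\alpha\ne2$, the sum in (5) is geometric, so $\tau=\Theta(\tau_\star)$ with constants depending on $\alpha$. In the regime of Theorem 2, the following holds for both objective classes.

| Spectrum | Optimal effective delay | Reduction in microbatches relative to the best synchronous method |
|---|---|---|
| $\alpha=0$ | $\Theta(S)$ | $\Theta(1)$ |
| $0<\alpha<2$ | $\Theta(S^{1-\alpha/2})$ | $\Theta(S^{\alpha/2})$ |
| $\alpha=2$ | $O(\log^2S)$ | $\Omega(S/\log^2S)$ |
| $\alpha>2$ | $\Theta(1)$ | $\Theta(S)$ |

**Low effective rank.** Let $\bar\lambda=\operatorname{tr}\mathbf L/d$. For $j\ge2$ we have $\ell_j\le2S\bar\lambda/j$, so $\tau\le C(1+S\sqrt{\bar\lambda/L})$. Depth is therefore free whenever the largest eigenvalue is at least $S^2$ times the mean. Measured neural-network Hessians have large outliers above a bulk near zero (Ghorbani et al., 2019).

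**A fixed token budget.** Suppose $B$ sequences are in flight, the budget is $N_{\rm seq}$ sequences, and one sequence has noise level $\sigma_1$. Then $T=SN_{\rm seq}/B$ and $\sigma^2=S\sigma_1^2/B$. With $b=\lceil C\tau\rceil$, the bound (7) becomes

$$C\Big(\frac{\tau^2}{S^2}\cdot\frac{LR^2B^2}{N_{\rm seq}^2}+\frac{\sigma_1R}{\sqrt{N_{\rm seq}}}\Big).$$

By Theorem 2(iii), synchronous training pays the first term without the factor $\tau^2/S^2$. The batch can thus be of order $S/\tau$ times larger before this term dominates.

**The μ-KL setting.** Suppose, as in the PipeTempo analysis but in the Euclidean norm, that every read satisfies $\mathbb E\|\nabla F(y)\|\ge\mu\,\mathbb E[F(y)-F_*]$. Restart Algorithm 1 from a uniformly chosen read of the previous run. By (6) and Jensen's inequality, an expected gap of $2\varepsilon'$ is halved using $b=O(\tau+\sigma^2/(\mu\varepsilon')^2)$ and $O(Lb/(\mu^2\varepsilon'))$ microbatches. Summing over restarts, expected gap $\varepsilon$ requires

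$$T=O\Big(\frac{L\tau}{\mu^2\varepsilon}+\frac{L\sigma^2}{\mu^4\varepsilon^3}\Big).$$

This has the form of PipeTempo's bound, with $\tau$ in place of $3S-4$.

**Selective prediction.** When $S/b\ge2$ is a power of two, (2) prescribes no extrapolation on the first half of the pipeline. The best subset reported for PipeTempo at $S=16$ is stages 9–15. This agreement is only qualitative, since those experiments use Muon and a different prediction rule.

## 6 Conclusion

For statistically identical stages, the value of asynchrony is determined by curvature decay. A flat spectrum permits only a constant gain. A rapidly decaying spectrum permits the full factor $S$, and a stage-local linear rule achieves it.

Several limits remain. Our constants are large, so the results describe scaling with depth, and we report no experiments. A gap of $\log^2S$ in the effective delay remains for some spectra. The lower bounds cover deterministic methods and concern only the delay-dependent term. We do not analyze Muon or Adam. Real networks need not satisfy Assumption 3, although the upper bounds use it only through the deterministic condition (9).

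## A Further related work

**Upper-bound techniques.** Matching windows to delays is the idea of PipeTempo, whose proof uses linear interpolation as an auxiliary device. Algorithm 1 reads the interpolated weights themselves. The telescoping in (3) resembles multilevel Monte Carlo (Giles, 2008). Matrix smoothness is standard (Safaryan et al., 2021). Random subspaces and effective dimension are used by Li et al. (2018) and Yue et al. (2023).

The accelerated method combines online-to-batch averaging (Cutkosky, 2019) with delayed optimism (Flaspohler et al., 2021). Using convexity at several lags is the idea behind Zames–Falb multipliers (Lessard et al., 2016).

**Lower-bound techniques.** Resisting oracles and the quadratic chain are classical (Nemirovski & Yudin, 1983; Nesterov, 2004). Lemma 3 is built from the nonconvex chain of Carmon et al. (2020).

## B Convergence proofs

We first reduce Assumption 3 to a deterministic condition. We then bound the relay error and prove the two parts of Theorem 1.

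**Conventions.** Fix $C_1=2850$ and $c_0=1/(16C_1)$. Assumption 1 gives the upper model $F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\frac12\|v\|_{\mathbf L}^2$. Minimizing it over $v$ yields

$$\|\nabla F(x)\|_{\mathbf L^{-1}}^2\le2(F(x)-F_*). \tag{8}$$

All iterates are square-integrable, because the algorithms are linear in the gradients and $\nabla F$ is Lipschitz.

### B.1 Balance

Let $M_k=I+4^{-k}L\,\mathbf L^{-1}$. Call $(\mathbf L,\Sigma)$ *$b$-balanced* if there are numbers $\beta_k\ge0$, $k<K$, such that

$$\sum_{k<K}\beta_k\le c_0,\qquad E_kM_k^{-1}E_k\preceq\beta_k^2M_k,\qquad \operatorname{tr}(E_kM_k^{-1}E_k\Sigma)\le\beta_k^2\sigma^2. \tag{9}$$

**Proposition 1** (Random orientations are balanced). *Under Assumption 3, with probability at least $1-4Se^{-n}$, the pair is $b$-balanced for every $b\ge C\tau$. The $\beta_k$ depend only on $b$ and $(\ell_j)$.*

*Proof.* We use the following theorem of Koltchinskii & Lounici (2017). Let $\hat\Lambda$ be the sample covariance of $r$ independent $N(0,\Lambda)$ vectors. For $p\ge1$, with probability at least $1-e^{-p}$,
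$$\|\hat\Lambda-\Lambda\|\le C\|\Lambda\|(\sqrt q+q),\qquad q=(\operatorname{tr}\Lambda/\|\Lambda\|+p)/r.$$
If $\|\Lambda\|\le2$, integrating the tail bounds the $L^p$ norm of $\|\hat\Lambda-\Lambda\|$ by $C(\sqrt x+x)$, where $x=(\operatorname{tr}\Lambda+p)/r$.

Let $\Gamma$ be a standard Gaussian $r\times d$ matrix, and let $P$ project onto its row space. Then $P$ is a uniformly random projection of rank $r$, and rotation invariance gives $\mathbb E[\Gamma^\top\Gamma/r\mid P]=(d/r)P$. By Jensen's inequality, the same $L^p$ bound holds for $\|\Lambda^{1/2}((d/r)P-I)\Lambda^{1/2}\|$.

Conjugate by $O$, so that $\mathbf L,\Sigma$ are fixed and the stage projections are uniformly random. For $k<K$, put $\rho=m_k/S$ and $r_k=\operatorname{rank}P_k\ge nm_k/2$. Then
$$E_k=(1-\rho)\Big(\frac d{r_k}P_k-I\Big)+\rho\Big(\frac1\rho P_{\le k}-I\Big).$$
This is a convex combination of two matrices of the preceding form. Taking $p=2n$, we get, for fixed $0\preceq\Lambda\preceq2I$,

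$$\big\|\,\|\Lambda^{1/2}E_k\Lambda^{1/2}\|\,\big\|_{L^{2n}}\le C(\sqrt x+x),\qquad x=\frac{\operatorname{tr}\Lambda+n}{nm_k}. \tag{10}$$

The eigenvalues of $M_k^{-1}$ are at most $\min\{1,4^k\lambda_i/L\}$. Grouping the $\ell_j$ dyadically gives
$$\frac{\operatorname{tr}M_k^{-1}+n}{nm_k}\le x_k:=\frac1b\Big(2^{-k}+\sum_i\min\{2^{i-k},2^{k-i}a_i^2\}\Big).$$
For fixed $i$, the minimum is at most $a_i$ and decays geometrically on both sides of its peak in $k$. Its square roots therefore sum to at most $7\sqrt{a_i}$. Since $\tau\ge1$, we obtain $\sum_k\sqrt{x_k}\le11\sqrt{\tau/b}$. In particular, $x_k\le1$ when $b\ge121\tau$.

Apply (10) with $\Lambda=M_k^{-1}$. By Markov's inequality, $\|M_k^{-1/2}E_kM_k^{-1/2}\|\le C\sqrt{x_k}$ except with probability $e^{-n}$. This is the second condition in (9).

For a unit vector $v$, apply (10) with $\Lambda=M_k^{-1}+vv^\top$. It bounds the $L^{2n}$ norm of $\|M_k^{-1/2}E_kv\|$ by $C\sqrt{x_k}$. Expanding $\Sigma$ in its eigenbasis and using Minkowski's inequality bounds the $L^n$ norm of the trace in (9) by $Cx_k\sigma^2$. Markov's inequality gives the third condition except with probability $e^{-n}$.

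Take $\beta_k=C\sqrt{x_k}$. These sum to at most $c_0$ once $b/\tau$ exceeds an absolute constant. There are at most $2S$ pairs $(b,k)$ with $2^kb<S$, so a union bound finishes the proof. □

The rest of this appendix assumes only (9) and Assumptions 1–2.

### B.2 The relay error

Let $h^t=\nabla F(y^t)$ and $\epsilon^t=g^t-h^t$ for $0\le t<T$. Extend $g,h,\epsilon$ by zero to all integers. For a finitely supported vector sequence $a$, let $a_{k,i}$ be its sum over the $i$th level-$k$ window, and define
$$D_k(a;M)=\sum_{i\in\mathbb Z}\|a_{k,i}-a_{k,i-1}\|_M^2.$$
The $\epsilon^t$ are martingale differences, and each occurs in two terms of this sum. Together with (9), this gives

$$\mathbb ED_k(\epsilon;I)\le2T\sigma^2,\qquad \mathbb ED_k(E_k\epsilon;M_k^{-1})\le2\beta_k^2T\sigma^2,\qquad D_k(E_kh;M_k^{-1})\le\beta_k^2D_k(h;M_k). \tag{11}$$

A *level-$k$ kernel* is a function $Z(t,j)=z_{\lfloor t/m_k\rfloor,\lfloor j/m_k\rfloor}$, where $z$ is a symmetric real matrix indexed by $\mathbb Z$. It is *centered* if $z$ has zero row sums, has entries of absolute value at most $10$, and vanishes when its indices differ by more than $9$. Write $Z[a,a']=\sum_{t,j}Z(t,j)\langle a^t,a'^j\rangle$.

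**Lemma 1** (Relay error). *For a centered level-$k$ kernel $Z$ and any $M\succ0$,*
$$|Z[a,a']|\le C_1D_k(a;M)^{1/2}D_k(a';M^{-1})^{1/2}. \tag{12}$$
*If also $k<K$ and $Z(t,t)=0$ for all $t$, then*
$$|\mathbb EZ[g,E_kg]|\le2C_1\beta_k\big(\mathbb ED_k(h;M_k)+T\sigma^2\big). \tag{13}$$

*Proof.* Symmetry and zero row sums give
$$Z[a,a']=-\sum_{r=1}^9\sum_iz_{i,i+r}\langle a_{k,i+r}-a_{k,i},\ a'_{k,i+r}-a'_{k,i}\rangle.$$
We have $\sum_i\|a_{k,i+r}-a_{k,i}\|_M^2\le r^2D_k(a;M)$. Cauchy–Schwarz proves (12), since $10\sum_{r\le9}r^2=C_1$.

Next expand $Z[g,E_kg]=Z[h,E_kh]+2Z[h,E_k\epsilon]+Z[\epsilon,E_k\epsilon]$. The last term has mean zero because the diagonal of $Z$ vanishes. Put $\mathcal D=\mathbb ED_k(h;M_k)$. By (11) and (12), the other two terms contribute at most $C_1\beta_k(\mathcal D+2\sqrt{2T\sigma^2\mathcal D})$. This is at most $2C_1\beta_k(\mathcal D+T\sigma^2)$. □

### B.3 Proof of Theorem 1(i)

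Let $\Delta_T=\mathbb E[F(y^T)-F_*]$, and define
$$\mathcal H=\mathbb E\sum_{t<T}\|h^t\|^2,\qquad \mathcal U=\mathbb E\sum_{t<T}\|u^t\|_{\mathbf L}^2,\qquad \mathcal N=\frac{T\sigma^2}b,$$
$$\mathcal R=2Lb^2\gamma^2\mathcal U+8Lb(\Delta+\Delta_T).$$

**Gradient drift.** Let $\tilde h$ agree with $h$ on $[0,T)$, equal $\nabla F(y^0)$ for $t<0$, and equal $\nabla F(y^T)$ for $t\ge T$. For a lag $a\ge1$, Assumption 1 gives
$$\mathbb E\sum_t\|\tilde h^t-\tilde h^{t-a}\|_{\mathbf L^{-1}}^2\le a^2\gamma^2\mathcal U.$$
The sequence $\tilde h-h$ is a sum of two step functions. By (8), the corresponding sum for it is at most $4a(\Delta+\Delta_T)$. Hence

$$L\,\mathbb E\sum_t\|h^t-h^{t-a}\|_{\mathbf L^{-1}}^2\le(a/b)^2\mathcal R\qquad(a\ge b). \tag{14}$$

Cauchy–Schwarz gives $D_k(h;M)\le m_k\sum_t\|h^t-h^{t-m_k}\|_M^2$. Since $(m_k/b)^2=4^k$,

$$\mathbb ED_k(h;M_k)\le m_k(4\mathcal H+\mathcal R). \tag{15}$$

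The vector $\bar g_0^t$ averages $b$ gradients with lags strictly between $b$ and $3b$. Using (14), Jensen's inequality, and $\|v\|^2\le L\|v\|^2_{\mathbf L^{-1}}$, we get

$$\mathbb E\sum_{t<T}\|h^t-\bar g_0^t\|^2\le36\mathcal R+2\mathcal N. \tag{16}$$

**Alignment.** Let $Q_k(t,j)$ be the coefficient of $g^j$ in $m_k(\bar g_k^t-\bar g_{k+1}^t)$. On level-$k$ windows $i,i'$, it equals
$$\mathbf 1\{i-i'=2\}-\tfrac12\mathbf 1\{\lfloor i/2\rfloor-\lfloor i'/2\rfloor=2\}.$$
This matrix has zero row and column sums and is supported on $2\le i-i'\le5$. Thus $Z=Q_k+Q_k^\top$ is centered and has zero diagonal. Moreover,
$$\sum_t\langle g^t,E_k(\bar g_k^t-\bar g_{k+1}^t)\rangle=\frac{Z[g,E_kg]}{2m_k}.$$
The window means depend only on samples before $t$, so we may replace $g^t$ by $h^t$ on the left in expectation. We also have $\langle h,v\rangle\ge\frac12\|h\|^2-\frac12\|h-v\|^2$. Combining (3), (13), (15), and (16),

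$$\mathbb E\sum_{t<T}\langle h^t,u^t\rangle\ge\tfrac12\mathcal H-18\mathcal R-\mathcal N-C_1c_0(4\mathcal H+\mathcal R+\mathcal N)\ge\tfrac14\mathcal H-19\mathcal R-2\mathcal N. \tag{17}$$

**Movement.** Because $Q_k$ has zero row sums, $m_k(\bar g_k^t-\bar g_{k+1}^t)$ is a bounded combination of at most three consecutive differences of window sums. By (11) and (15),
$$\mathbb E\sum_t\|E_k(\bar g_k^t-\bar g_{k+1}^t)\|^2_{M_k^{-1}}\le\frac C{m_k}\mathbb ED_k(E_kg;M_k^{-1})\le C\beta_k^2(\mathcal H+\mathcal R+\mathcal N).$$
We have $\mathbf L\preceq2LM_k^{-1}$. Apply Minkowski's inequality to (3), using (16) for its first term. This gives

$$\mathcal U\le CL(\mathcal H+\mathcal R+\mathcal N). \tag{18}$$

**Descent.** Set $\gamma=c_1/(Lb)$. The constants $C$ below do not depend on $c_1$. For small $c_1$, substituting (18) into the definition of $\mathcal R$ gives
$$\mathcal R\le Cc_1^2(\mathcal H+\mathcal N)+16Lb(\Delta+\Delta_T).$$
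Summing the upper model along (4) gives
$$\mathbb E\sum_{t<T}\langle h^t,u^t\rangle\le\frac{\Delta-\Delta_T}\gamma+\frac\gamma2\mathcal U.$$
With (17) and (18), these inequalities imply
$$\tfrac14\mathcal H\le Cc_1\mathcal H+C\mathcal N+CLb(\Delta+\Delta_T)+\frac{Lb}{c_1}(\Delta-\Delta_T).$$
Choose $c_1$ with $Cc_1\le1/8$. The coefficient of $\Delta_T\ge0$ is then negative, and (6) follows. □

### B.4 Proof of Theorem 1(ii)

The accelerated method relays estimates of the cumulative gradient. A damping term cancels the part of (13) that comes from $I$ in $M_k$. Averaging the reads at every window length cancels the part that comes from $\mathbf L^{-1}$.

**The filters.** Let $J_k$ be the level-$k$ kernel with diagonal entries $2$ and adjacent entries $-1$, so that $J_k[a,a]=D_k(a;I)$. For $0\le k\le K$, put
$$X_k=4C_1\sum_{l=k}^{K-1}\beta_lJ_l.$$
This is a level-$k$ kernel with $|X_k|\le1/2$.

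Keep only the diagonal and adjacent entries of $1+X_k$, and let $r_i\le9/2$ be the resulting row sums. For every $i$, subtract $r_i/2$ from the symmetric entries $\{i,i-2\}$ and $\{i,i+2\}$, and add $r_i/2$ to the entry $\{i-2,i+2\}$. This operation cancels row sum $i$ and changes no other row sum. The result $Y_k$ is centered, with bandwidth $4$ and entries of absolute value at most $9/2$.

The kernel $W_k=Y_k-X_k$ equals $1$ on equal or adjacent level-$k$ windows. For $k<K$, the difference
$$Z_k=W_k-W_{k+1}=Y_k-Y_{k+1}-4C_1\beta_kJ_k$$
is a centered level-$k$ kernel that vanishes on equal windows.

> **Algorithm 2** Accelerated PipeRelay
>
> Run epochs of lengths $b,2b,4b,\dots$ without pausing. The input $x^{\rm in}$ of an epoch is the previous output, initially $0$.
>
> In an epoch of length $T'$, index microbatches from $0$ and set $y^t=x^{\rm in}$ for $t<0$. Let $\tilde y_k^t$ be the mean read over level-$k$ window $\lfloor t/m_k\rfloor-1$. Use
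> $$v_k^t=\sum_{0\le j<t}(1-W_k(t,j))g^j,\qquad w^t=-\eta\operatorname{Rel}(v^t),\qquad y^t=\frac{w^t+\sum_k\nu_k\tilde y_k^t}{1+\sum_k\nu_k}.$$
> The epoch outputs its mean read. Return the output of the last completed epoch.

With $\beta_K=0$, the parameters for $0\le k\le K$ are
$$\eta=\min\Big\{\frac{T'}{128C_1Lb^2},\frac R{\sigma\sqrt{T'}}\Big\},\qquad \nu_k=4C_1\eta L\omega_km_k,$$
$$\omega_k=\big(4^{-k}\beta_k+\mathbf 1\{k=0\}\big)\mathbf 1\{m_k\le T'\}.$$
The sum $v_k^t$ uses only gradients with indices below $t-m_k$, so (1) holds. Each stage needs $O(\log(2S))$ running sums. It can replay its forward weights as in Algorithm 1.

We first analyze one epoch, conditionally on its input. Write $T$ for its length and $\Delta=F(x^{\rm in})-F_*$. Let $x^*$ be a minimizer with $\|x^*\|\le R$.

**Regret.** Let $G=\sum_tg^t$. By (3) and the symmetry of the kernels,
$$\sum_t\langle g^t,w^t-x^*\rangle=-\frac\eta2\|G\|^2-\langle G,x^*\rangle+\frac\eta2\mathcal Q\le\frac{R^2}{2\eta}+\frac\eta2\mathcal Q,$$
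where
$$\mathcal Q=Y_0[g,g]+\sum_{k<K}\big(Z_k[g,E_kg]-4C_1\beta_kD_k(g;I)\big).$$
By (11) and (12), $\mathbb EY_0[g,g]\le2C_1L\,\mathbb ED_0(h;\mathbf L^{-1})+4C_1T\sigma^2$.

If $m_k>T$, then $Z_k[g,E_kg]=0$, so the $k$th summand is nonpositive. Otherwise, use (13) and $\mathbb ED_k(g;I)\ge\frac12\mathbb ED_k(h;I)-2T\sigma^2$. The terms in $D_k(h;I)$ cancel. Since $w^t$ depends only on earlier samples, we conclude that

$$\mathbb E\sum_t\langle h^t,w^t-x^*\rangle\le\frac{R^2}{2\eta}+C\eta T\sigma^2+C_1\eta L\sum_k\omega_k\mathbb ED_k(h;\mathbf L^{-1}). \tag{19}$$

**Averaging.** Smooth convex functions satisfy (Nesterov, 2004, Theorem 2.1.5)
$$\langle\nabla F(x),x-y\rangle\ge F(x)-F(y)+\tfrac12\|\nabla F(x)-\nabla F(y)\|^2_{\mathbf L^{-1}}.$$
Fix $k$ with $m=m_k\le T$, so that $m$ divides $T$. Apply this inequality to $x=y^t$, average over $y$ in the preceding window, and sum over $t$. Function values telescope, and Jensen's inequality gives
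$$\begin{aligned}\sum_t\langle h^t,y^t-\tilde y_k^t\rangle\ge{}&\sum_{t=T-m}^{T-1}(F(y^t)-F_*)-m\Delta+\frac1{2m}\|h_{k,0}-m\nabla F(x^{\rm in})\|^2_{\mathbf L^{-1}}\\&+\frac1{2m}\sum_{i=1}^{T/m-1}\|h_{k,i}-h_{k,i-1}\|^2_{\mathbf L^{-1}}.\end{aligned}$$
By (8), the first sum on the right is at least $\|h_{k,T/m-1}\|_{\mathbf L^{-1}}^2/(2m)$. Also by (8), the third term is at least $\|h_{k,0}\|_{\mathbf L^{-1}}^2/(4m)-m\Delta$. These are the two boundary terms of $D_k$, so

$$\sum_t\langle h^t,y^t-\tilde y_k^t\rangle\ge\frac{D_k(h;\mathbf L^{-1})}{4m_k}-2m_k\Delta. \tag{20}$$

**Combining the bounds.** By construction, $w^t-x^*=y^t-x^*+\sum_k\nu_k(y^t-\tilde y_k^t)$. Insert (20) into (19). The choice of $\nu_k$ cancels every $D_k$, and $\sum_k\omega_km_k^2\le2b^2$. By convexity, the epoch's output $\bar y$ satisfies
$$\mathbb E[F(\bar y)-F_*]\le\frac{R^2}{2\eta T}+C\eta\sigma^2+\frac{16C_1\eta Lb^2}T\Delta\le\frac\Delta8+e(T),$$
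where $e(T)=C(b^2LR^2/T^2+\sigma R/\sqrt T)$.

The initial gap is at most $LR^2/2\le e(b)$, and $e(T/2)\le4e(T)$. By induction, an epoch of length $T$ ends with expected gap at most $2e(T)$. The last completed epoch occupies more than a quarter of the budget, which proves (7). If the budget is below $b$, the point $0$ already satisfies (7). □

## C Lower-bound proofs

Throughout, $N=40T$. The hypotheses of Theorem 2 allow us to assume $n\ge64SNL/\lambda_d$.

### C.1 Chains and the convex bound

A differentiable function $\phi:\mathbb R^p\to\mathbb R$ is a *chain of depth $D$* if its coordinates form $D$ ordered groups with the following property. Whenever groups $i,\dots,D$ of $z$ vanish, groups $i+1,\dots,D$ of $\nabla\phi(z)$ vanish.

**Lemma 2** (Resisting oracle). *Let $\phi:\mathbb R^p\to\mathbb R$ be a chain of depth at least $\lceil T/j\rceil+1$. Let $W$ be a subspace of dimension at least $p+T+1$ whose vectors vanish on the last $j-1$ stages. For every deterministic pipeline method there is an isometry $U:\mathbb R^p\to W$ such that, on the objective $\phi(U^\top x)$, the last group of $U^\top y$ vanishes at every read and at the output. For synchronous methods, this holds with $j=S$ and any $W$ of that dimension.*

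*Proof.* Split the microbatches into rounds of $j$, and treat the output as one more round. By (1), or by synchrony, the projections onto $W$ of a round's points are determined by earlier rounds.

At the start of round $i$, choose the columns of group $i$ to be orthonormal vectors in $W$. Make them orthogonal to all earlier columns and to all points of rounds $1,\dots,i$. Choose any columns left at the end in the same way. The dimension of $W$ permits these choices.

In round $i$, groups $i$ and higher of $U^\top y$ vanish. The gradient therefore depends only on columns already chosen, so the construction is consistent. □

**Proof of Theorem 2(ii) and the convex part of (iii).** Fix $j\le S$, and put $\lambda=\lambda_{(j-1)n+N}$. Let $W$ consist of the vectors in the span of the top $(j-1)n+N$ eigenvectors that vanish on the last $j-1$ stages. Then $\dim W\ge N$.

Take $D=\lceil T/j\rceil+1\le3T/j$, and apply Lemma 2 to
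$$\phi(z)=\frac\lambda8\Big[\big(R/\sqrt D-z_1\big)^2+\sum_{i<D}(z_i-z_{i+1})^2\Big].$$
The objective $\phi(U^\top x)$ is convex, with Hessian $\preceq\lambda UU^\top\preceq\mathbf L$. Its minimum is zero, attained at a point of norm $R$. When $z_D=0$, Cauchy–Schwarz gives
$$\phi(z)\ge\frac{\lambda R^2}{8D^2}\ge\frac{j^2\lambda R^2}{72T^2}.$$
Suppose $j'$ attains $\tau_\star$, and choose $j=\max\{1,j'-1\}$. Then $j^2\lambda\ge\tau_\star^2L/4$, which proves (ii). For synchronous methods, use the span of the top $N$ eigenvectors with $j=S$ and $\lambda=L/2$. □

### C.2 A chain with small gradients

Our nonconvex construction needs a chain whose squared gradient norm is everywhere much smaller than its depth.

**Lemma 3.** *For every integer $m\ge1$ there is a chain $\phi$ of depth $m^2$, in dimension at most $3m^2$, whose gradient is $C$-Lipschitz and which satisfies*
$$\phi(0)-\inf\phi\le Cm^2,\qquad \|\nabla\phi\|^2\le Cm\ \text{ everywhere}.$$
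*Moreover, $\|\nabla\phi\|\ge c$ wherever the last group vanishes.*

*Proof.* Carmon et al. (2020, Lemmas 1–3) construct a chain $\psi$ on $\mathbb R^{2m}$ with singleton groups. It is a sum of $2m$ links, each bounded by $12$ in absolute value. Its gradient is $C$-Lipschitz and has norm at most $23\sqrt{2m}$. Finally, $\|\nabla\psi(z)\|_\infty>1$ whenever some $|z_i|<1$.

**One block.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $z\in\mathbb R^{2m}$ and $y\in\mathbb R$, write $\hat y=y/\sqrt m$ and define
$$\zeta(z)=\chi\Big(\frac1m\sum_i\chi(z_i^2)-1\Big),\qquad \varphi(z,y)=\psi(z)-c'm\,\zeta(z)\tanh\hat y-m(\hat y-\tanh\hat y).$$
The partial derivatives of $\zeta$ and the norm of its Hessian are $O(1/m)$. Hence $\nabla\varphi$ is $C$-Lipschitz and $\|\nabla\varphi\|^2\le Cm$. Choose the absolute constant $c'\le1/2$ so that $c'm|\partial_i\zeta|\le1/2$. We also have
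$$\partial_y\varphi=-\sqrt m\,\big(c'\zeta(z)\operatorname{sech}^2\hat y+\tanh^2\hat y\big).$$
Three facts follow.

- We always have $\|\nabla\varphi\|\ge c'$. Indeed, either some $|z_i|<1$ and a $z$-derivative exceeds $1/2$ in absolute value, or $\zeta=1$ and $|\partial_y\varphi|\ge c'$.
- If $|\hat y|>1$, then $\|\nabla\varphi\|\ge\sqrt m/2$.
- If $|\hat y|\le1$, then $|\varphi|\le26m$.

The function $\varphi$ is a chain with the $m$ groups $\{z_1\},\dots,\{z_{m-1}\},\{z_m,\dots,z_{2m},y\}$. This holds because its last two terms have zero gradient whenever the last group vanishes.

**Joining the blocks.** Take $m$ blocks on disjoint variables. Put $p_l=\varphi(z^l,y^l)-54ml$ for $l\le m$, and $p_{m+1}=-54m(m+1)$. Define
$$\phi=\max_\pi\Big\{\sum_{l=1}^{m+1}\pi_lp_l-\frac m2\|\pi\|^2\Big\},$$
where $\pi$ ranges over probability vectors. The maximizer is the projection of $p/m$ onto the simplex. It is therefore $(1/m)$-Lipschitz in $p$, and $\pi_l=0$ whenever $p_l\le\max_{l'}p_{l'}-m$.

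We have $\nabla\phi=(\pi_l\nabla\varphi(z^l,y^l))_{l\le m}$, which gives the Lipschitz and gradient bounds. The constant piece $p_{m+1}$ gives the bound on $\phi(0)-\inf\phi$.

Call an index $l$ *small* if $l=m+1$ or $|\hat y^l|\le1$. If $l'<l$ are both small, then $p_l\le p_{l'}-2m$. Thus only the first small index can have positive weight. In particular, concatenating the blocks' groups makes $\phi$ a chain of depth $m^2$.

If the last group vanishes, index $m$ is small, so $\pi_{m+1}=0$. Let $\pi_\circ$ be the weight of the first small index. The remaining weight lies on at most $m$ blocks with $|\hat y^l|>1$. Hence
$$\|\nabla\phi\|^2\ge c'^2\pi_\circ^2+\frac m4\cdot\frac{(1-\pi_\circ)^2}m\ge c.\qquad\square$$

### C.3 Proof of Theorem 2(i) and the nonconvex part of (iii)

For a round length $j\le S$, let $m$ be the least integer with $m^2\ge\lceil T/j\rceil+1$. Then $T/j\le m^2\le12T/j$. Let $\phi$ be the chain of Lemma 3. A subspace of dimension $N$ is large enough for Lemma 2. Let $V$ be the span of the top $N$ eigenvectors.

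**The direct cases.** Apply Lemma 2 in $V$ to the objective $cLr^2\phi(U^\top x/r)$. Use $j=1$ for a general method and $j=S$ for a synchronous one. Since $\lambda_N\ge L/2$, Assumption 1 holds for small $c$. Taking $r^2$ to be a small multiple of $\Delta/(Lm^2)$ makes the initial gap at most $\Delta$.

At all reads and the output, the squared gradient norm is at least $cjL\Delta/T$. This proves (iii). It also proves (i) when $\tau_\star\le4$.

Now suppose $\tau_\star>4$ is attained at $j'$. Put
$$j=\lfloor(j'-1)/2\rfloor\ge j'/4,\qquad \ell=\ell_{j'}\le\lambda_{2jn},\qquad \kappa=\sqrt{\ell/L}\le1.$$
Then $\kappa j\ge\tau_\star/4>1$. Since $T\ge S^3$, we have $m\ge j$, and hence $\kappa m\ge1$.

**The geometry.** Let $V'$ be the span of the top $2jn$ eigenvectors. Given $V'$, choose a $jn$-dimensional subspace $W_1\subset V'$ whose vectors vanish on the last $j$ stages. Let $W_2$ be its orthogonal complement in $V'$.

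Conditionally on $V'$, the subspace $V$ is uniformly distributed in $V'$. We may therefore write $V=\operatorname{range}(X_1+X_2)$. Here $X_1,X_2$ are independent Gaussian matrices with $N$ columns in $W_1,W_2$, respectively, and variance $1/(jn)$ per coordinate.

Let $\mathcal Y_s$ be the projection of $\operatorname{range}X_1$ onto stage $s$, and let $\Pi$ project onto $\bigoplus_s\mathcal Y_s$. This projection has rank at most $SN$ and, given $V'$, is independent of $X_2$.

The singular values of a standard Gaussian $a\times N$ matrix, $a\ge N$, lie within $\sqrt N+u$ of $\sqrt a$ except with probability $2e^{-u^2/2}$ (Davidson & Szarek, 2001). Apply this three times with $u=\frac14\sqrt{n\lambda_d/L}$. With the probability stated in Theorem 2,

$$\text{the singular values of }X_1,X_2\text{ lie in }[\tfrac12,\tfrac32],\qquad \|\Pi X_2\|\le\tfrac12\sqrt{\lambda_d/L}. \tag{21}$$

This event does not depend on the method.

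**The simulated objective.** Apply Lemma 2 in $\operatorname{range}X_1$ to
$$F_0(x)=c_2\kappa Lr^2\phi(U^\top x/r),$$
where the absolute constant $c_2$ and the scale $r$ are fixed below, independently of $U$. At all reads and the output,

$$\|\nabla F_0\|^2\ge c\,\kappa^2L^2r^2. \tag{22}$$

The function $F_0$ need not belong to $\mathcal F$. We construct a member of $\mathcal F$ that agrees with it at these $T+1$ points.

Write $U=X_1\Gamma$, so that $\|\Gamma\|\le2$. Define
$$B=(I-\Pi)X_2\Gamma,\qquad A=U+B=(X_1+X_2)\Gamma-\Pi X_2\Gamma.$$
The range of $X_1+X_2$ lies in $V$, and that of $X_2$ lies in $V'$. By (21),

$$\|\mathbf L^{-1/2}A\|\le10/\sqrt L,\qquad \|\mathbf L^{-1/2}\kappa B\|\le4/\sqrt L. \tag{23}$$

The stage-$s$ parts of the columns of $B$ are orthogonal to $\mathcal Y_s$ and span at most $N$ dimensions. Since $n\ge2N+T+1$, some orthogonal map $Q_s$ fixes $\mathcal Y_s$ pointwise and makes these parts orthogonal to the stage-$s$ blocks of all $T+1$ points.

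Let $Q=\operatorname{diag}(Q_s)$, and replace $(\mathbf L,A,B)$ by $(Q\mathbf LQ^\top,QA,QB)$. The definition of $\mathcal F$ permits this change. Since $QU=U$, both $A-B=U$ and (23) are preserved. In addition, $B^\top y=0$ at every read and at the output.

**The actual objective.** Define
$$G(w,q)=\kappa\phi(w)+\phi(w-q)-\phi(w)+\|q\|^2,\qquad F(x)=c_2Lr^2\,G\big(A^\top x/r,\ \kappa B^\top x/r\big).$$
The gradient of $G$ is $C$-Lipschitz. By (23), $F$ satisfies Assumption 1 when $c_2$ is small enough.

Since $\|\nabla\phi\|^2\le Cm$, we have $\phi(w-q)-\phi(w)+\|q\|^2\ge-Cm$. Using $\kappa m\ge1$,
$$F(0)-F_*\le CLr^2(\kappa m^2+m)\le C\kappa Lr^2m^2.$$
Choose $r^2$ to be a small multiple of $\Delta/(\kappa Lm^2)$, so that this gap is at most $\Delta$.

At $q=0$ we have $G=\kappa\phi$, $\nabla_wG=\kappa\nabla\phi$, and $\nabla_qG=-\nabla\phi$. Therefore, wherever $B^\top x=0$,
$$F(x)=F_0(x),\qquad \nabla F(x)=c_2\kappa Lr\,(A-B)\nabla\phi(U^\top x/r)=\nabla F_0(x).$$
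By induction on $t$, the method makes the same reads on $F$ as on $F_0$, and it returns the same output. At each of these points, (22) gives
$$\|\nabla F\|^2\ge c\,\frac{\kappa L\Delta}{m^2}\ge c\,\frac{\kappa jL\Delta}T\ge c\,\frac{\tau_\star L\Delta}T.\qquad\square$$
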